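# Probabilistic Neural Networks for Rapidly Moving Classes: The Exact Limit of Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive probabilistic neural networks (PNNs) approach the Bayes rule when the class densities are translated by $n^t$, $0<t<1$. We ask for the smallest attainable error when the translation is an unknown, possibly infinite, sum of powers of $n$ of total size up to $e^{\sigma\sqrt n}$. Four results are obtained. 1) For Gaussian classes with a common covariance, the minimax limiting error is exactly the Bayes risk with that covariance multiplied by $e^{\sigma^2/2}$. The corresponding factor is found for every prediction horizon. 2) We construct a PNN that attains this value and compute its limiting error for arbitrary class densities of finite variance. 3) The value can be attained without knowing $\sigma$ on average over time, but not at all times. 4) In predicting a moving density, the minimax logarithmic loss due to the motion is exactly $\sigma^2/4$ per pattern for a wide class of non-Gaussian shapes.**

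***Index Terms*—Laguerre series, minimax prediction, movable argument, pattern classification, probabilistic neural networks (PNNs), time-varying environment.**

## I. Introduction

Probabilistic neural networks [19] implement classification rules built from nonparametric density estimates. In a stationary environment such rules approach the Bayes risk [20]. Rutkowski [16] extended this theory to time-varying distributions, where a learning sequence of length $n$ is used to classify the pattern arriving at time $n+k$. His principal example is nonstationarity of the "movable argument" type. When the classes move together, as in his simulations, their densities are

$$f_{mn}(x)=f_m(x-c(n)).\tag{1}$$

For $c(n)=n^t$, he proved that a suitably tuned Parzen network is weakly asymptotically optimal if $0<t<1$.

Later work on PNNs for data streams is collected in [17], and a combination with recursive least squares appears in [9]. Mazzetto and Upfal obtained minimax rates and adaptive methods for general drift [13], [14]. Their bounds are informative when consecutive distributions are close. Methods that extrapolate the change are proposed in [1], [11], and [12]. To our knowledge, these works do not determine the best attainable error for a motion that is smooth but too fast to be followed perfectly.

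We study this question for sums of the power laws of [16],

$$c(x)=\sum_l b_l x^{t_l},\qquad t_l\ge 0,\tag{2}$$

with unknown coefficients and exponents. The sum may be infinite, and consecutive distributions may be almost mutually singular. Our contributions are as follows.

1) We find the exact minimax limiting error for Gaussian classes. For the classes $N(0,1)$ and $N(2,1)$ of [16], $k=1$, and drifts of size up to $e^{\sigma\sqrt n}$, it equals
$$\Phi\big(-e^{-\sigma^2/4}\big),\tag{3}$$
where $\Phi$ is the standard normal distribution function. It increases continuously from the Bayes risk to $1/2$ as $\sigma$ grows.
2) We design a PNN that attains this value and find its limiting error for non-Gaussian classes as well.
3) We determine in what sense knowledge of $\sigma$ can be dispensed with.
4) We find the exact cost of the motion in density prediction.

The closest mathematical results concern analytic extrapolation. The scale $\sqrt n$ is familiar from approximation on equally spaced points [6], [15]. Demanet and Townsend [7] obtained extrapolation bounds that are optimal up to logarithmic factors in an oversampled regime, and entire functions are treated in [2]. Our problem lies at the scale where oversampling ends, and we need exact constants. They come from the discrete Laguerre kernel, which Borodin and Olshanski [4] introduced and obtained as a limit of projections associated with discrete orthogonal polynomials. We show that this kernel also governs the prediction of the infinite-dimensional family (2), and we identify its parameter.

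Section II introduces the kernels, and Section III states a general prediction theorem. Section IV describes the network, whose optimality is established in Section V. Sections VI and VII treat unknown speed and density prediction. Section VIII gives an example, and Section IX concludes. Proofs are in the Appendix.

## II. Kernel Functions Used in the Construction

Throughout, $\sigma>0$ and $\tau=\sigma^2/2$. Sequences in $\ell_2$ are indexed by $j=0,1,\dots$, and logarithms are natural.

### A. The Bessel Kernel

Let $\mathcal H_\sigma$ be the real Hilbert space of entire functions

$$G(w)=\sum_{l\ge0}\gamma_l\frac{(\sigma w)^l}{l!},\qquad \|G\|_\sigma^2=\sum_{l\geq 0}\gamma_l^2<\infty.\tag{4}$$

Then $|G(w)|\le\|G\|_\sigma e^{\sigma|w|}$. Conversely, let $G$ be entire and real on the real axis, with $|G(w)|\le Ce^{s|w|}$ for some $0<s<\sigma$. Cauchy's estimate on $|w|=l/s$ gives

$$|\gamma_l|\le Ce\sqrt{l+1}\,(s/\sigma)^l,\tag{5}$$

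so $G\in\mathcal H_\sigma$.

Define $S_N:\mathcal H_\sigma\to\ell_2$ by $(S_NG)_j=G(\sqrt{N-j})$ for $j<N$ and $(S_NG)_j=0$ otherwise. Thus $j$ is the age of an observation. The matrix $B_N=S_NS_N^*$ has entries

$$(B_N)_{ij}=I_0\big(2\sigma[(N-i)(N-j)]^{1/4}\big),\qquad 0\le i,j<N,\tag{6}$$

and zeros elsewhere, where $I_0$ is the modified Bessel function. Its $N\times N$ block is invertible, because polynomials interpolate arbitrary data.

### B. The Laguerre Series

The functions $g_j(u)=e^{-u/2}L_j(u)$, where $L_j$ are the Laguerre polynomials, form an orthonormal basis of $L_2(0,\infty)$. Let $\mathcal Y_\tau\subset\ell_2$ consist of the coefficient sequences of functions supported in $[0,\tau]$. The orthogonal projection onto $\mathcal Y_\tau^\perp$ has entries

$$(P_\tau)_{ij}=\int_\tau^\infty g_i(u)g_j(u)\,du.\tag{7}$$

Up to signs, this is the kernel of [4]. For $k\ge1$, define

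$$\Lambda_k(\sigma)=e^{\tau}\sum_{j=0}^{k-1}\beta_j^2,\qquad\text{where}\quad \sum_{j\ge0}\beta_jz^j=\exp\frac{\tau z}{1-z}.\tag{8}$$

In particular, $\Lambda_1=e^{\sigma^2/2}$ and $\Lambda_2=e^{\sigma^2/2}(1+\sigma^4/4)$. We put $\Lambda_k(0)=1$.

## III. Preliminaries on Prediction of the Drift

*Definition 1:* A *drift* is a function (2) with $b_l\in\mathbb R^p$ and distinct exponents, such that $\bar c(x)=\sum_l|b_l|x^{t_l}$ is finite for all $x>0$. Its *speed* is

$$s(c)=\limsup_{x\to\infty}\frac{\log(1+\bar c(x))}{\sqrt x}.\tag{9}$$

The set of drifts with $s(c)<\sigma$ is denoted by $\mathcal D_\sigma$.

Every finite sum of powers has speed zero, and so does $\exp(x^t)$ for $0<t<1/2$. The function $e^{s\sqrt x}$ has speed $s$.

*Theorem 1:* For every $\lambda>0$ and $y\in\ell_2$,

$$(I+\lambda B_N)^{-1}y\longrightarrow P_\tau y\quad\text{in }\ell_2\text{ as }N\to\infty.\tag{10}$$

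The value $\tau=\sigma^2/2$ comes from the inequality

$$2\,\mathrm{Re}\sqrt{W(w-W)}\le|w|,\qquad W>0,\quad w\in\mathbb C,\tag{11}$$

which is an equality on the circle $|w-W|=W$. Square roots are principal. To check (11), put $z=\sqrt{w/W-1}$ and use $|1+z^2|^2-4(\mathrm{Re}\,z)^2=(1-|z|^2)^2$.

Fix $k\ge1$. Let $a^{(N)}$ be the minimizer, and $v_N$ the minimum, of

$$\langle a,(I+\lambda B_N)a\rangle\quad\text{subject to}\quad a_0=1,\quad a_1=\dots=a_{k-1}=0.\tag{12}$$

Note that $a^{(N)}_j=0$ for $j\ge N$. These are the usual weights of Gaussian process prediction [10].

*Corollary 1:* For every $\lambda>0$, the following statements hold.

i) $v_N\to\Lambda_k(\sigma)$, and $a^{(N)}$ converges in $\ell_2$ to a sequence $a$ with $\|a\|^2=\Lambda_k(\sigma)$.

ii) $\sum_{j<N}a^{(N)}_jc(N-j)\to0$ for every $c\in\mathcal D_\sigma$.

iii) $N^{-1}\log\det(I+\lambda B_N)\to\sigma^2/2$.

## IV. Problem Description and the Classification Rule

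Let $(U_n,V_n)$ be independent, identically distributed pairs. The label $V_n$ equals $m\in\{1,\dots,M\}$ with probability $p_m>0$. Given $V_n=m$, the vector $U_n\in\mathbb R^p$ has density $f_m$ and mean $\theta_m$. The observed pattern is $X_n=U_n+c(n)$, so (1) holds.

An *algorithm* builds a rule $\hat\varphi_n$ from $(X_1,V_1),\dots,(X_n,V_n)$, possibly using independent randomization. Its error is

$$\mathcal E_n=P\big(\hat\varphi_n(X_{n+k})\ne V_{n+k}\big).$$

Following [16], the algorithm is *weakly asymptotically optimal* if $\mathcal E_n$ tends to the Bayes risk.

Our network uses the weights (12) with $\lambda=1$. Its first layer computes

$$Y_i=\sum_{j<i}a^{(i)}_jX_{i-j}.\tag{13}$$

Let $\hat\theta_{m,n}$ be the average of the $Y_i$ with $i\le n$ and $V_i=m$, or zero if there are none. The predicted position is

$$\hat c_{n+k}=-\sum_{i=1}^na^{(n+k)}_{n+k-i}\big(X_i-\hat\theta_{V_i,n}\big),\tag{14}$$

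with $\hat c_i=0$ for $i\le k$.

The second layer is a recursive Parzen network fed with the prediction residuals. Let $K$ be a bounded probability density, and let $T_{mn}$ be the indicator of $V_n=m$. Starting from $\hat d_{m,0}=0$, put

$$\hat d_{m,n}(z)=\hat d_{m,n-1}(z)+\frac1n\left[T_{mn}h_n^{-p}K\Big(\frac{z-X_n+\hat c_n}{h_n}\Big)-\hat d_{m,n-1}(z)\right].\tag{15}$$

The classification rule is

$$\hat\varphi_n(x)=\arg\max_m\ \hat d_{m,\lfloor n/2\rfloor}(x-\hat c_{n+k}),\tag{16}$$

with ties resolved in favor of the smallest index. The delay $\lfloor n/2\rfloor$ makes the estimated decision regions asymptotically independent of the current prediction error. The network needs no knowledge of $p_m$, $f_m$, $b_l$, or $t_l$.

## V. Asymptotic Minimax Optimality of the Rule

*Theorem 2:* Suppose that $E|U_1|^2<\infty$, $h_n\to0$, and $nh_n^p\to\infty$. Let $\mu$ be the distribution of $\sum_{j\ge k}a_j(U_j-\theta_{V_j})$, with $a$ as in Corollary 1. Then, for every $c\in\mathcal D_\sigma$, rule (16) satisfies

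$$\mathcal E_n\longrightarrow1-\int\max_m\,p_m(f_m*\mu)(z)\,dz.\tag{17}$$

We call the classes *Gaussian* if $f_m$ is the $N(\theta_m,\Sigma)$ density, with a common positive definite $\Sigma$. In this case, let

$$R(v)=\text{the Bayes risk of the classes }N(\theta_m,v\Sigma)\text{ with priors }p_m.\tag{18}$$

The function $R$ is continuous, and $R(1)$ is the Bayes risk when the drift is known. Since $\mu=N(0,(\Lambda_k-1)\Sigma)$, the limit (17) equals $R(\Lambda_k(\sigma))$. The next theorem shows that this cannot be improved, even for increasing drifts of known order of growth.

*Theorem 3:* Let the classes be Gaussian and let $s>0$. Consider any algorithm, which may know $s$, $p_m$, $\theta_m$, and $\Sigma$. There is a drift of speed $s$ such that, with probability one,

$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\mathbf 1\{\hat\varphi_n(X_{n+k})\ne V_{n+k}\}\ge R(\Lambda_k(s)).\tag{19}$$

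Its coefficients can be taken positive in every coordinate, with each coordinate of $c(x)$ between $1/2$ and $3/2$ times $(1+s\sqrt x)e^{s\sqrt x}$.

Applying Fatou's lemma to (19), letting $s\uparrow\sigma$, and using Theorem 2 gives the main result.

*Corollary 2:* For Gaussian classes,

$$\min_{\text{algorithms}}\ \sup_{c\in\mathcal D_\sigma}\ \limsup_{n\to\infty}\mathcal E_n=R(\Lambda_k(\sigma)).\tag{20}$$

Rule (16) attains the minimum. Both statements remain true if $\mathcal E_n$ is replaced by $n^{-1}\sum_{i\le n}\mathcal E_i$.

## VI. Drifts of Unknown Speed

The limiting error of (16) depends on the design parameter $\sigma$, even when the actual drift is slower. Whether this can be avoided depends on how the error is measured.

*Theorem 4:*

A. There is one randomized algorithm such that, for all Gaussian classes and all drifts of finite speed,

$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathcal E_n\le R\big(\Lambda_k(s(c))\big).\tag{21}$$

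B. Let the classes be $N(0,1)$ and $N(2,1)$ with equal priors. If an algorithm is weakly asymptotically optimal for every finite sum of powers, then $\limsup_n\mathcal E_n\ge1/2$ for some drift of speed zero.

*Remark 1:* With small $\sigma$, rule (16) comes arbitrarily close to the Bayes risk for all drifts of speed zero. By part B, no algorithm reaches the Bayes risk for all of them.

## VII. Prediction of Time-Varying Probability Densities

Let $p=M=k=1$, so that $X_n$ has density $f_n(x)=f(x-c(n))$. To isolate the cost of the motion, we take $f$ to be known. Write $D$ for the Kullback–Leibler divergence. Assume that $f$ has finite variance and that, for some $A>0$,

$$D\big(f\,\|\,f(\cdot-u)\big)\le Au^2\qquad\text{for all }u\in\mathbb R.\tag{22}$$

Examples include the normal, Laplace, and logistic densities, and Student densities with more than two degrees of freedom.

*Theorem 5:* Let $\hat f_n$ range over probability densities constructed from $X_1,\dots,X_{n-1}$. Then

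$$\min_{(\hat f_n)}\ \sup_{c\in\mathcal D_\sigma}\ \limsup_{N\to\infty}\frac1N\sum_{n=1}^NE\,D(f_n\|\hat f_n)=\frac{\sigma^2}{4}.\tag{23}$$

This value depends on neither the shape nor the scale of $f$.

## VIII. Example

Consider the equally probable classes $N(0,1)$ and $N(2,1)$ of [16, Sec. X-B]. Here $R(v)=\Phi(-v^{-1/2})$, so Corollary 2 gives (3) for $k=1$. Table I lists values of (20).

**TABLE I. Minimax Limiting Probability of Misclassification**

| | $\sigma\to0$ | $\sigma=0.5$ | $\sigma=1$ | $\sigma=2$ | $\sigma=3$ |
|---|---|---|---|---|---|
| $k=1$ | 0.159 | 0.174 | 0.218 | 0.356 | 0.458 |
| $k=2$ | 0.159 | 0.176 | 0.243 | 0.435 | 0.491 |

## IX. Summary and Discussion

For Gaussian classes moving along a sum of powers, an unknown motion of size up to $e^{\sigma\sqrt n}$ costs exactly as much as multiplying the covariance by $\Lambda_k(\sigma)$. A linear prediction layer followed by a Parzen network attains this limit.

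Unlike the general model of [16], ours assumes fixed priors and a drift common to all classes. For non-Gaussian classes, (17) is the exact limit for our network, but we do not claim that it is minimax. Rates of convergence and numerically stable computation of the weights (12) are not addressed.

## Appendix

The letter $C$ denotes constants independent of $N$. We use three classical results.

- **Phragmén–Lindelöf [3, Ch. 6].** An entire function of exponential type at most $b$, bounded by $C$ on the real axis, is bounded by $Ce^{b|\mathrm{Im}\,z|}$.
- **Paley–Wiener [3, Ch. 6].** If the Fourier transform of $\phi\in L_2(\mathbb R)$ extends to an entire function of exponential type at most $b$, then $\phi$ is supported in $[-b,b]$.
- **Coppersmith–Rivlin [6].** For each $b>0$ there are $C$ and $q_0$ with the following property. If $q\ge q_0$, a polynomial of degree at most $b\sqrt q$ that is bounded by $1$ at $q+1$ consecutive integers is bounded by $C$ on the interval they span.

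In the next two lemmas, $W=\sqrt N$, and we use the variable $\nu=2W(W-w)$. The sampling point $w=\sqrt{N-j}$ corresponds to

$$\nu_{Nj}=\frac{2j\sqrt N}{\sqrt N+\sqrt{N-j}}\ge j,\qquad \nu_{Nj}\to j\quad\text{as }N\to\infty.\tag{24}$$

*Lemma 1:* For each $y\in\mathcal Y_\tau$ there are $G_N\in\mathcal H_\sigma$ with $\|G_N\|_\sigma\to0$ and $S_NG_N\to y$ in $\ell_2$.

*Proof:* The set of $y$ with this property is closed. We may therefore assume that $y_j=\int\phi g_j$, where $\phi$ is smooth with compact support in $(0,\tau')$ and $\tau'<\tau$.

For complex $\nu$, define

$$g_\nu(u)=e^{-u/2}\sum_{l\ge0}\frac{(-\nu)_l\,u^l}{(l!)^2},\qquad F(\nu)=\int\phi(u)g_\nu(u)\,du,$$

where $(x)_l$ is the rising factorial. Then $F$ is entire and $F(j)=y_j$. For $0<t<1$, the binomial series gives $|(-\nu)_l|/l!\le t^{-l}(1-t)^{-|\nu|}$. Taking $t=\sqrt u/(\sqrt u+\sqrt{|\nu|})$ yields

$$|g_\nu(u)|\le e^{u/2+2\sqrt{u|\nu|}}.\tag{25}$$

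Laguerre's equation reads $(ug_\nu')'+(\nu+\frac12-\frac u4)g_\nu=0$. For real $\nu\ge\tau$, put $\omega(u)=u(\nu+\frac12-\frac u4)$. On $(0,\tau]$, the function $g_\nu^2+(ug_\nu')^2/\omega$ starts at $1$ and has derivative $-(ug_\nu')^2\omega'/\omega^2\le0$. Together with (25), this shows that $g_\nu(u)$ is bounded for $\nu\ge0$ and $0\le u\le\tau$. Integration by parts gives

$$(\nu+\tfrac12)F(\nu)=\int\big[\tfrac u4\phi-(u\phi')'\big]g_\nu\,du.$$

Hence $F(z^2)$ and $(z^2+\frac12)F(z^2)$ are bounded for real $z$ and have exponential type at most $2\sqrt{\tau'}$. By the Phragmén–Lindelöf theorem,

$$|F(\nu)|\le\frac{C}{1+|\nu|}\exp\big(2\sqrt{\tau'}\,|\mathrm{Im}\sqrt\nu|\big).\tag{26}$$

Set $G_N(w)=F(2W(W-w))$. By (11), $|\mathrm{Im}\sqrt{2W(W-w)}|\le|w|/\sqrt2$. With $s=\sqrt{2\tau'}<\sigma$, we obtain

$$|G_N(w)|\le\frac{Ce^{s|w|}}{1+2W|W-w|}.$$

Thus $G_N\to0$ locally uniformly, so each of its coefficients tends to zero. The coefficients satisfy (5) uniformly in $N$, and dominated convergence gives $\|G_N\|_\sigma\to0$.

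Finally, for $j<N$, (24) and (26) show that $(S_NG_N)_j=F(\nu_{Nj})$ is bounded in modulus by $C/(1+j)$ and tends to $y_j$. Hence $S_NG_N\to y$. ■

*Lemma 2:* If $\|G_N\|_\sigma$ and $\|S_NG_N\|$ are bounded, then every weak cluster point $y$ of $S_NG_N$ belongs to $\mathcal Y_\tau$.

*Proof:* We may assume that both norms are at most $1$.

*Step 1: A bound between the sampling points.* For an integer $1\le i\le N$, the function $G_N(\sqrt z)$ is analytic and bounded by $e^{\sigma\sqrt{2i}}$ in $|z-i|<i$. Its Taylor polynomial at $i$ of degree $d=\lceil3\sigma\sqrt i\rceil$ approximates it on $[i/2,i]$ with error at most $e^{\sigma\sqrt{2i}}2^{-d}\le1$. This polynomial is therefore bounded by $2$ at the integers of $[i/2,i]$.

By the Coppersmith–Rivlin theorem, $|G_N(\sqrt x)|\le C$ on $[i-1,i]$ for $i_0\le i\le N$, where $i_0$ and $C$ depend only on $\sigma$. For $x\le i_0$, use $|G_N(w)|\le e^{\sigma|w|}$. Thus $|G_N|\le C$ on $[0,W]$.

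*Step 2: A bound in a disc.* The function

$$G_N(w)\exp\big(-2\sigma\sqrt{W(w-W)}\big)$$

is analytic in the disc $|w-W|<W$ slit along $(0,W]$, and its modulus is continuous on the closed disc. The modulus is at most $C$ on the slit by Step 1, and at most $1$ on the circle by the equality case of (11). The maximum principle bounds it by a constant throughout. For $F_N(\nu)=G_N(W-\nu/(2W))$, this gives

$$|F_N(\nu)|\le Ce^{2\sqrt{\tau|\nu|}},\qquad|\nu|\le2N.\tag{27}$$

Pass to a subsequence along which $S_NG_N\to y$ weakly and, by Montel's theorem, $F_N\to F$ locally uniformly. Then $F$ is entire and satisfies (27) everywhere. By (24), $F(j)=y_j$.

*Step 3: Identification of the limit.* We follow the classical argument behind Wigert's theorem on power series. The $l$th forward difference of $F$ at zero is

$$\delta_l=\frac{l!}{2\pi i}\oint\frac{F(\nu)\,d\nu}{\nu(\nu-1)\cdots(\nu-l)}.$$

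For $l>\tau$, integration over $|\nu|=l^2/\tau$ gives $|\delta_l|\le C\,l!\,e^{2l}(l^2/\tau-l)^{-l}$. By Stirling's formula,

$$\limsup_l\,(l!\,|\delta_l|)^{1/l}\le\tau.\tag{28}$$

Let $\phi=\sum_jy_jg_j\in L_2(0,\infty)$. For $\mathrm{Re}\,\zeta>0$, put $z=(\zeta-\frac12)/(\zeta+\frac12)$. The Laplace transform of $g_j$ at $\zeta$ is $(1-z)z^j$. Since $y_j=\sum_l\binom jl\delta_l$,

$$\int_0^\infty e^{-\zeta u}\phi(u)\,du=(1-z)\sum_jy_jz^j=\sum_l\delta_l(\zeta-\tfrac12)^l.$$

By (28), the right side is entire of exponential type at most $\tau$. Letting $\mathrm{Re}\,\zeta\downarrow0$ shows that its restriction to the imaginary axis is the Fourier transform of $\phi$. By the Paley–Wiener theorem, $\phi$ is supported in $[0,\tau]$. ■

### Proof of Theorem 1

Put $A_N=(I+\lambda B_N)^{-1}$, so that $0\le A_N\le I$. Completing the square gives

$$\langle y,A_Ny\rangle=\min_G\big\{\|y-S_NG\|^2+\lambda^{-1}\|G\|_\sigma^2\big\}.$$

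The minimizer is $G_N=\lambda S_N^*A_Ny$, and $S_NG_N=y-A_Ny$.

If $y\in\mathcal Y_\tau$, Lemma 1 gives $\|A_Ny\|^2\le\langle y,A_Ny\rangle\to0$.

Now let $y\perp\mathcal Y_\tau$. The minimum is at most $\|y\|^2$, so the minimizers satisfy the assumptions of Lemma 2. Therefore

$$\|y-A_Ny\|^2\le\langle y,(I-A_N)y\rangle=\langle y,S_NG_N\rangle\to0.$$

The two cases prove (10). ■

### Proof of Corollary 1

i) Let $J$ embed $\mathbb R^k$ as the first $k$ coordinates of $\ell_2$, and let $\mathbf e=(1,0,\dots,0)^T$. The solution of (12) is

$$a^{(N)}=A_NJ(J^*A_NJ)^{-1}\mathbf e,\qquad v_N=\mathbf e^T(J^*A_NJ)^{-1}\mathbf e.$$

The matrix $H=J^*P_\tau J$ is invertible, being the Gram matrix of $g_0,\dots,g_{k-1}$ on $(\tau,\infty)$. Theorem 1 gives $a^{(N)}\to a=P_\tau JH^{-1}\mathbf e$ and $v_N\to\mathbf e^TH^{-1}\mathbf e=\|a\|^2$. Moreover,

$$\mathbf e^TH^{-1}\mathbf e=\sup_{x\ne0}\frac{x_0^2}{x^THx}=\sup_{q}\frac{\big(\int_0^\infty q(u)e^{-u}du\big)^2}{\int_\tau^\infty q(u)^2e^{-u}du},$$

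where $q=\sum_{j<k}x_jL_j$ ranges over the nonzero polynomials of degree less than $k$.

Write $q(u)=\sum_{j<k}\alpha_jL_j(u-\tau)$. The denominator is $e^{-\tau}\sum\alpha_j^2$. The generating function $\sum_jL_j(u)z^j=(1-z)^{-1}e^{-uz/(1-z)}$ gives $\int_0^\infty L_j(u-\tau)e^{-u}du=\beta_j$, so the numerator is $(\sum\alpha_j\beta_j)^2$. By the Cauchy–Schwarz inequality, the supremum is $\Lambda_k(\sigma)$.

ii) It suffices to treat $p=1$. Choose $s$ with $s(c)<s<\sigma$. We split $c$ into an entire part and a small remainder, a device going back to Macintyre. For $w>0$ and $t\ge0$, Hankel's formula is

$$w^t=\frac{\Gamma(t+1)}{2\pi i}\int e^{wz}z^{-t-1}dz.$$

The contour consists of the circle $|z|=s$ and the two sides of the ray $(-\infty,-s]$. The circle contributes an entire function of $w$, real on the real axis and bounded by $\Gamma(t+1)s^{-t}e^{s|w|}$. The two sides of the ray contribute at most $\Gamma(t+1)s^{-t}e^{-sw}/(\pi sw)$ in modulus.

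Apply this with $t=2t_l$ and sum over $l$. The sums converge because

$$\sum_l|b_l|\Gamma(2t_l+1)s^{-2t_l}=s\int_0^\infty e^{-sw}\bar c(w^2)\,dw<\infty.$$

By (5), we obtain

$$c(n)=G(\sqrt n)+r_n,\qquad G\in\mathcal H_\sigma,\quad\sum_nr_n^2<\infty.\tag{29}$$

Part i) gives $\lambda\|S_N^*a^{(N)}\|_\sigma^2=v_N-\|a^{(N)}\|^2\to0$, so $\langle a^{(N)},S_NG\rangle\to0$. The vectors $(r_N,\dots,r_1,0,\dots)$ tend weakly to zero, while $a^{(N)}$ converges in norm. Their inner products also tend to zero.

iii) Deleting row and column $0$ of $B_N$ leaves $B_{N-1}$. For $k=1$, Cramer's rule therefore gives

$$v_N=\frac{\det(I+\lambda B_N)}{\det(I+\lambda B_{N-1})}.$$

Since $\log v_N\to\tau$, the claim follows by averaging. ■

### Proof of Theorem 2

Moving $EU_1$ from $U_n$ into the drift changes neither the data, the speed, nor the right side of (17). We thus assume $EU_1=0$. Extend $(U_i,V_i)$ to an independent, identically distributed sequence indexed by all integers, and put $\xi_i=U_i-\theta_{V_i}$.

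*The first layer.* Let $\tilde Y_i=\sum_ja_jU_{i-j}$. Corollary 1 gives $E|Y_i-\tilde Y_i|^2\to0$. The sequence $T_{mi}\tilde Y_i$ is stationary and ergodic with mean $p_m\theta_m$. Hence $\hat\theta_{m,n}\to\theta_m$ in probability.

By (14), the prediction error $\varepsilon_N=c(N)-\hat c_N$ equals

$$\sum_{j<N}a^{(N)}_jc(N-j)+\sum_{j\ge k}a^{(N)}_j\xi_{N-j}+\sum_m(\theta_m-\hat\theta_{m,N-k})\sum_{j\ge k}a^{(N)}_jT_{m,N-j}.$$

The last inner sum has bounded variance. Its mean tends to $-p_m$, by Corollary 1 ii) applied to a constant drift. Consequently,

$$\varepsilon_N-\eta_N\to0\ \text{ in probability},\qquad\eta_N=\sum_{j\ge k}a_j\xi_{N-j}.\tag{30}$$

The sequence $\eta_N$ is stationary and ergodic with marginal distribution $\mu$.

*The second layer.* Put $d_m=p_mf_m$, $d_m^*=d_m*\mu$, and $K_h=h^{-p}K(\cdot/h)$. We have $X_i-\hat c_i=U_i+\varepsilon_i$, where $\varepsilon_i$ is determined by earlier observations. Conditioning each term of the average (15) on the past gives

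$$\hat d_{m,n}(z)=\frac1n\sum_{i\le n}(K_{h_i}*d_m)(z-\varepsilon_i)+Z_n(z).$$

Here $Z_n(z)$ is an average of martingale differences, and

$$E\int Z_n^2\le n^{-2}\sum_{i\le n}h_i^{-p}\int K^2\to0.$$

Translation is continuous in $L_1$, and $K_h*d_m\to d_m$ in $L_1$. By (30), the first term of $\hat d_{m,n}$ differs from $n^{-1}\sum_{i\le n}d_m(z-\eta_i)$ by $o(1)$ in expected $L_1$ norm. For almost every $z$, the ergodic theorem shows that the latter average tends in mean to $d_m^*(z)$. Its mean absolute error is at most $2d_m^*(z)$, which is integrable.

It follows that $E\int_{|z|\le r}|\hat d_{m,n}-d_m^*|\to0$ for every $r$. Since $\hat d_{m,n}\ge0$ and $E\int\hat d_{m,n}=p_m=\int d_m^*$, we conclude that

$$E\int|\hat d_{m,n}-d_m^*|\to0.\tag{31}$$

*The decision.* Let $\psi_n(z)=\arg\max_m\hat d_{m,\lfloor n/2\rfloor}(z)$. Then

$$1-\mathcal E_n=E\int d_{\psi_n(z)}(z-\varepsilon_{n+k})\,dz.$$

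Form $\eta'_{n+k}$ from $\eta_{n+k}$ by replacing all $\xi_i$ with $i\le n/2$ by independent copies. It has distribution $\mu$ and is independent of $\psi_n$. Since $a\in\ell_2$, (30) gives $\varepsilon_{n+k}-\eta'_{n+k}\to0$ in probability. By continuity of translation,

$$1-\mathcal E_n=E\int d^*_{\psi_n(z)}(z)\,dz+o(1).$$

Finally, $0\le\max_md_m^*-d^*_{\psi_n}\le\sum_m|\hat d_{m,\lfloor n/2\rfloor}-d_m^*|$, so (31) yields (17). ■

### Proof of Theorem 3

Draw the drift at random, independently of everything else:

$$c(x)=\sum_{l\ge0}\big[(l+1)\mathbf 1+\Sigma^{1/2}\gamma_l\big]\frac{s^lx^{l/2}}{l!}.$$

Here the $\gamma_l$ are independent standard normal vectors and $\mathbf 1=(1,\dots,1)^T$. Let $\Omega_0$ be the event that, for every $l$, all coordinates of $\Sigma^{1/2}\gamma_l$ have modulus at most $(l+1)/2$. These conditions are independent over $l$, each has positive probability, and their failure probabilities are summable. Hence $P(\Omega_0)>0$. On $\Omega_0$, the drift has the stated positivity, size, and speed.

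Under the joint distribution of the drift and the data, the $p$ coordinates of

$$\Sigma^{-1/2}\big(X_i-\theta_{V_i}-Ec(i)\big),\qquad i=N,N-1,\dots,1,$$

are independent centered Gaussian vectors, independent of the labels. Each has covariance $I+B_N$, with $s$ in place of $\sigma$. For $N=n+k$, the conditional variance of the entry at time $N$, given those at times up to $n$, is the minimum $v_N$ in (12) with $\lambda=1$.

Let $\mathcal F_n$ be generated by the first $n$ pairs and the randomization of the algorithm. Given $\mathcal F_n$, the label $V_{n+k}$ has probabilities $p_m$. In class $m$, the pattern $X_{n+k}$ then has distribution $N(u_n+\theta_m,v_{n+k}\Sigma)$, for some $\mathcal F_n$-measurable $u_n$. If $\chi_n$ is the indicator in (19), it follows that

$$E[\chi_n\mid\mathcal F_n]\ge R(v_{n+k})\to R(\Lambda_k(s)).$$

Along each residue class modulo $k$, the variables $\chi_n-E[\chi_n\mid\mathcal F_n]$ are bounded martingale differences. Their averages tend to zero almost surely, so (19) holds almost surely under the joint distribution. By Fubini's theorem, it holds with probability one for almost every fixed drift, and hence for some drift in $\Omega_0$. ■

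### Proof of Theorem 4

A. We use exponential weighting [5, Th. 2.2]. For $q$ experts, losses in $[0,1]$, and horizon $T$, this randomized procedure has expected regret at most $\sqrt{(T/2)\log q}$ against each expert, at every time up to $T$.

Enumerate the positive rationals as $\sigma_1,\sigma_2,\dots$. On the block $2^{q-1}\le n<2^q$, take as experts the rules (16) with parameters $\sigma_1,\dots,\sigma_q$. Run a separate copy of the procedure, with $T=2^q$, on each residue class modulo $k$. Each copy then knows its previous losses when it makes a choice.

The expected regret up to time $N$ against any fixed $\sigma_i$ is $o(N)$. By Theorem 2, the left side of (21) is at most $R(\Lambda_k(\sigma_i))$ whenever $\sigma_i>s(c)$. Continuity gives (21).

B. Put $c_0=0$ and $N_0=0$. We construct polynomials $G_q$, drifts $c_q(x)=c_{q-1}(x)+G_q(\sqrt x)$, and increasing times $N_q$ such that

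$$\|G_q\|_{1/q}\le2^{-q},\qquad\sum_{1\le i\le N_{q-1}}G_q(\sqrt i)^2\le4^{-q},\tag{32}$$

and, under $c_q$, the algorithm misclassifies $X_{N_q}$ with probability at least $\frac12\Phi(q-1)-\frac1q$.

Suppose $c_{q-1}$ has been chosen. Let $\Omega_N$ be the event that the decision on $X_N$ differs from that of the Bayes rule for $c_{q-1}$, whose threshold is $c_{q-1}(N)+1$. Under $c_{q-1}$, the excess error is $E[\mathbf 1_{\Omega_N}|\tanh(U_N-1)|]$. It tends to zero by assumption. Since $U_N$ has a fixed continuous distribution, $P(\Omega_N)\to0$.

Apply Lemma 1 with $\sigma=1/q$ to a sequence $y\in\mathcal Y_\tau$ with $y_0=q$. By density, the resulting functions $G^{(N)}$ may be taken to be polynomials. Add $G^{(N)}(\sqrt x)$ to $c_{q-1}(x)$. The likelihood ratio of the first $N$ pairs has second moment $\exp\|S_NG^{(N)}\|^2$, which is bounded. By the Cauchy–Schwarz inequality, the probability of $\Omega_N$ tends to zero under the perturbed drift as well.

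Under that drift, the old threshold rule errs with probability at least $\frac12\Phi(G^{(N)}(\sqrt N)-1)$, which tends to $\frac12\Phi(q-1)$. Also $\|G^{(N)}\|_{1/q}\to0$. All requirements therefore hold with $N_q=N$ and $G_q=G^{(N)}$ for large $N$.

Let $c=\lim c_q$. By (32), $\bar c(x)\le\bar c_q(x)+e^{\sqrt x/q}$ for every $q$, so $s(c)=0$. The Euclidean norm of $c-c_q$ on $\{1,\dots,N_q\}$ is at most $2^{-q}$. The same bound holds for the total variation distance between the corresponding distributions of the first $N_q$ pairs. Hence $\limsup_n\mathcal E_n\ge1/2$ under $c$. ■

### Proof of Theorem 5

Let $\mathbb P_c^N$ be the distribution of $(X_1,\dots,X_N)$, and let $\mathbb Q^N$ have conditional densities $\hat f_n$. By the chain rule, the sum in (23) equals $D(\mathbb P_c^N\|\mathbb Q^N)$. In this proof, $B_N$ denotes the $N\times N$ block in (6).

*Upper bound.* We use the variational argument for Gaussian mixtures, as in [18]. Let $\mathbb Q_\sigma^N$ be the mixture of the distributions $\mathbb P^N_{\tilde c}$, where $\tilde c(x)$ is the series (4) at $w=\sqrt x$ with independent standard normal coefficients. These mixtures are consistent in $N$ and so define a sequence of predictors. The vector $(\tilde c(N),\dots,\tilde c(1))$ has distribution $\pi=N(0,B_N)$.

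Decompose $c\in\mathcal D_\sigma$ as in (29), and let

$$\rho=N\big(S_NG,\ B_N(I+2AB_N)^{-1}\big).$$

The data processing inequality and (22) give

$$D(\mathbb P_c^N\|\mathbb Q_\sigma^N)\le D(\rho\|\pi)+A\,E_\rho\sum_{i\le N}(\tilde c(i)-c(i))^2.$$

Insert the formula for the divergence between normal distributions. The trace terms cancel, and $\langle S_NG,B_N^{-1}S_NG\rangle\le\|G\|_\sigma^2$. Therefore

$$D(\mathbb P_c^N\|\mathbb Q_\sigma^N)\le\tfrac12\log\det(I+2AB_N)+\tfrac12\|G\|_\sigma^2+A\sum_nr_n^2.\tag{33}$$

By Corollary 1 iii), the right side is $N\sigma^2/4+o(N)$.

*Lower bound.* Fix $0<s<\sigma$. Let $c(x)=G(\sqrt x)$, where $G(w)=\sum_l\gamma_l(sw)^l/l!$ has independent standard normal coefficients. Then $c\in\mathcal D_\sigma$ almost surely, and $E\|G\|_\sigma^2<\infty$. Given any sequence of predictors, put

$$\Delta_N=D\big(\mathbb P_c^N\,\big\|\,\tfrac12\mathbb Q^N+\tfrac12\mathbb Q_\sigma^N\big).$$

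The expectation of $\Delta_N$ is at least the mutual information between $(c(i))_{i\le N}$ and $(X_i)_{i\le N}$.

We bound this information by the Gaussian worst-noise argument [8]. Let $B_N'$ be (6) with $s$ in place of $\sigma$, and let $\lambda=1/\operatorname{var}U_1$. The best affine estimate of the drift vector has error covariance $B_N'(I+\lambda B_N')^{-1}$. Normal distributions maximize entropy for a given covariance, so

$$E\Delta_N\ge\tfrac12\log\det(I+\lambda B_N')=Ns^2/4+o(N).$$

On the other hand,

$$\Delta_N\le\log2+\min\big\{D(\mathbb P_c^N\|\mathbb Q^N),\ D(\mathbb P_c^N\|\mathbb Q_\sigma^N)\big\}.$$

By (33) with $r_n=0$, the variables $\Delta_N/N$ are bounded by the integrable variable $C+\|G\|_\sigma^2$. The reverse Fatou lemma now gives

$$E\limsup_NN^{-1}D(\mathbb P_c^N\|\mathbb Q^N)\ge E\limsup_N\Delta_N/N\ge s^2/4.$$

The supremum in (23) is thus at least $s^2/4$. Letting $s\uparrow\sigma$ completes the proof. ■
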